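\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\Agg}{\mathtt{Agg}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\Price}{\mathrm{Price}}
\newcommand{\eps}{\varepsilon}

\title{Progressive Relabeling and Reweighting: Optimal Aggregation of
Black-Box Learners without Sample Splitting}
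\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $M$ learning algorithms and $n$ examples, can one predict as well as the
best algorithm trained on all $n$ examples? Guarantees for cross-validation and
aggregation either compare with algorithms trained on fewer examples or restrict
the algorithms. We answer the question for arbitrary algorithms. Under the square
loss, the smallest achievable remainder has order
$\min\{1,\kappa\log M/\sqrt n\}$, where $\kappa\ge1$ measures how close the
responses are to being noiseless. Without noise the remainder does not vanish,
even for $M=2$.

The optimal rate is attained by an explicit procedure. It redraws responses one
at a time, refits the candidates after each change, and feeds their losses in
reverse order to exponential weights with a quadratic forgetting rule. It uses
$O(\sqrt n)$ refits per candidate, and for two candidates we prove that this
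number is necessary. We also show that aggregating $M$ arbitrary estimators of an
$n$-dimensional Gaussian mean costs $\sigma^2\min\{n,\sqrt n\log M\}$, up to
constants. The proofs use a potential function, a change of measure, and
second-order bounds from channel coding.
\end{abstract}

\section{Introduction}
A prediction task seldom comes with a single training algorithm. There are
competing architectures, optimizers and tuning parameters, and the data must
decide among them. The usual recipe is to set some examples aside, compare the
candidates on those examples, and retrain the winner on everything.

The general theory of this recipe does not reach its last step. Oracle
inequalities for hold-out and cross-validation compare the result with candidates
trained on \emph{part} of the sample. For a stable candidate the distinction is
minor. For an opaque one, nothing ties the risk at sample size $n$ to the risk at
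any smaller size. Learning curves can drop abruptly, and the candidate that is
best on the whole sample may be useless on every fold.

We therefore ask for a procedure $\Agg$ such that
\begin{equation}\label{eq:goal}
R_P(\Agg)\le\min_{j\le M}R_P(A_j)+\text{remainder},
\end{equation}
where $R_P$ is the expected risk under the distribution $P$. There are two
requirements. The first is \emph{full-sample comparison}: both sides of
\eqref{eq:goal} use the same number $n$ of examples. The second is
\emph{black-box generality}: the learners $A_1,\dots,A_M$ satisfy no stability,
continuity or complexity condition. To our knowledge, it was not known whether a
vanishing remainder is possible under these requirements, even for two learners
in regression with Gaussian noise.

\paragraph{Our Contributions.}
We determine the optimal remainder. The condition that makes \eqref{eq:goal}
possible concerns the data: the responses must be noisy enough that one
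artificial response can hide among $n$ real ones.
\begin{enumerate}
\item For exp-concave losses, an explicit procedure has remainder
$O(\kappa\log M/\sqrt n)$ for all learners and all covariate distributions
(Theorem~\ref{thm:upper}). Here $\kappa^2$ is a $\chi^2$ divergence between
artificial and real responses.
\item Under the square loss, this is optimal simultaneously in $n$, $M$ and
$\kappa\ge1$, even among procedures that know the learners and have unlimited
computation (Theorem~\ref{thm:lower} and Corollary~\ref{cor:price}). For fixed
$\kappa$, the remainder can vanish exactly when $\log M=o(\sqrt n)$.
\item With two learners and $T$ calls on datasets of size $n$, the optimal
remainder has order $1/T+1/\sqrt n$ (Theorem~\ref{thm:calls}). In particular, no
form of cross-validation followed by retraining achieves \eqref{eq:goal} with a
vanishing remainder.
\item In the Gaussian sequence model, the optimal remainder for arbitrary
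estimators has order $\sigma^2\min\{n,\sqrt n\log M\}$
(Theorem~\ref{thm:gauss}).
\end{enumerate}

\subsection{Literature Review}
For $M$ fixed predictors, the optimal remainder under the square loss is
$\log M/n$; see \citet{nemirovski2000}, \citet{tsybakov2003} and
\citet{juditsky2008}. Learners are usually reduced to fixed predictors by
splitting the sample. Progressive mixtures compare with an average of risks at
smaller sample sizes \citep{yang2000,catoni2004}. Hold-out and cross-validation
bounds compare with the risk at the size of the training folds
\citep{vaart2006,arlot2010,maillard2021}. \citet{lecue2012} treat the retrained
rule under a stability condition.

In the Gaussian sequence model, splitting can be avoided for structured
candidates. A remainder of order $\sigma^2\log M$ is available for projections
and for suitable affine estimators \citep{leung2006,dalalyan2012,bellec2018}.
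\citet{bellec2021} treat Lipschitz estimators through Stein's risk estimate.
\citet{baraud2014} allow arbitrary estimators, with a bound that depends on how
well these are approximated by a given family of linear spaces. Our bound
involves no property of the candidates.

Known negative results concern evaluation. \citet{luo2024} show that black-box
tests cannot in general evaluate an algorithm at sample size $n$ without many
times $n$ examples. \citet{gastpar2024} give obstructions to estimating the risk
of a trained predictor, and \citet{nachum2025} give lower bounds for
cross-validation as a risk estimate. Our procedure estimates neither kind of
risk.

We use several existing ideas. Exponential weights and the mix loss go back to
\citet{vovk1990}, and forgetting in expert algorithms to \citet{herbster1998}.
Hiding an artificial example by shuffling is a device from sample amplification
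\citep{axelrod2020,axelrod2024}, and Lemma~\ref{lem:hide} is its simplest case.
Training with an artificial response at the test point appears in
\citet{mourtada2022}. Black-box refits on randomized responses are used to bound
the risk of one predictor by \citet{wainwright2025} and, over rounds of randomly
chosen indices, by \citet{hu2026}. Section~\ref{sec:gauss} uses the standard
splitting of a Gaussian vector \citep{nemirovski2000,oliveira2024}. The
statistical lower bounds use random-coding estimates of the kind found in
\citet{polyanskiy2010}. The main new ingredient is
Lemma~\ref{lem:conversion}, which turns a cumulative regret bound into a bound at
one prescribed sample size.

\paragraph{Paper Structure.}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:alg} gives the
algorithm. Section~\ref{sec:upper} contains the upper bound and
Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:gauss} treats the
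Gaussian sequence model. Standard tools are listed in Appendix~\ref{app:tools},
and the remaining appendices contain all proofs.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$. Logarithms are natural and $\|\cdot\|$ is the
Euclidean norm. For a sequence $z$, the sequence $z_{-i}$ omits the $i$-th entry
and keeps the order of the others. We put
$\chi^2(\sP'\|\sP)=\int(d\sP'/d\sP-1)^2\,d\sP$. The relation $a\asymp b$ means
that $a/b$ lies between two positive universal constants.

\section{Model Setup: Aggregation at the Full Sample Size}\label{sec:model}
Let $P$ be an unknown distribution on $\cX\times\cY$. We observe a sequence $\cD$
of $n$ independent examples from $P$, and $(X,Y)$ is an independent test example.
Predictions lie in a convex subset $\cA$ of a Euclidean space, and
$\ell:\cA\times\cY\to[0,\infty)$ is a measurable loss. A \emph{learner} $A$ is any
measurable, possibly randomized, map from datasets to predictors $\cX\to\cA$. Its
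risk is
\[
R_P(A):=\EE\,\ell\bigl(A(\cD)(X),Y\bigr).
\]
We are given learners $A_1,\dots,A_M$ and positive prior weights $\pi_j$ that sum
to one. Put $L_j:=1+\log(1/\pi_j)$. For the uniform prior, $L_j=1+\log M$.

The first assumption is a usual curvature condition for fast aggregation; compare
\citet{juditsky2008}.

\begin{assumption}\label{ass:loss}
There is $\lambda>0$ such that, for almost every $x$, all $a_1,\dots,a_M\in\cA$
and every probability vector $w$, the mean $\bar a=\sum_kw_ka_k$ satisfies
\[
\EE\Bigl[\sum_kw_k\,e^{\lambda\ell(\bar a,Y)-\lambda\ell(a_k,Y)}\Bigm|X=x\Bigr]\le1 .
\]
\end{assumption}

It holds whenever $a\mapsto e^{-\lambda\ell(a,y)}$ is concave for each $y$. This
covers the square loss on $[0,1]$ with $\lambda=1/2$, and the logarithmic loss
with $\lambda=1$.

The second assumption describes the noise.

\begin{assumption}\label{ass:noise}
We can sample from a kernel $\nu(\cdot\mid x)$ on $\cY$ with the following
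property. If $\tilde Y\sim\nu(\cdot\mid X)$ and $\tilde P$ is the law of
$(X,\tilde Y)$, then $\tilde P\ll P$ and $\chi^2(\tilde P\|P)\le\kappa^2$ for some
$\kappa>0$.
\end{assumption}

The kernel $\nu$ need not approximate the true conditional law, and the
distribution of $X$ is unrestricted.

\begin{example}\label{ex:binary}
Let $\cY=\{0,1\}$ and $\eta(x):=\PP(Y=1\mid X=x)\in[\gamma,1-\gamma]$. If $\nu$ is
a fair coin, then
$\chi^2(\tilde P\|P)=\EE[1/(4\eta(X)(1-\eta(X)))]-1\le1/(2\gamma)$.
\end{example}

\begin{example}\label{ex:atom}
Suppose a known value $y_0$ satisfies $\PP(Y=y_0\mid X)\ge\gamma$. If $\nu$ is the
point mass at $y_0$, then $\chi^2(\tilde P\|P)\le1/\gamma-1$.
\end{example}

\begin{example}\label{ex:gauss}
Let $Y\mid X\sim\cN(f(X),\sigma^2)$ with $|f|\le B$, and use the square loss with
$\cA=[-B,B]$. If $\nu=\cN(0,\sigma^2)$, then
$\chi^2(\tilde P\|P)\le e^{B^2/\sigma^2}-1$. By Lemma~\ref{lem:curv},
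Assumption~\ref{ass:loss} holds with $\lambda=\min\{1/(4\sigma^2),1/(32B^2)\}$.
\end{example}

\section{Algorithm: Progressive Relabeling and Reweighting}\label{sec:alg}
To validate a learner at sample size $n$, one needs $n+1$ examples. At prediction
time we have $n+1$ covariates, so only one response is missing. The algorithm
draws it from $\nu$.

\paragraph{Aggregation Algorithm Steps.}
We insert the test covariate, with an artificial response, at a random position
in the sample. In each round we pick a random example, train every candidate on
the other $n$ examples, and record its loss on the chosen one. We then redraw the
response of that example from $\nu$. After a random number of rounds, the
recorded losses are processed from the last to the first.

The weight update has a parameter $\eps\in(0,1]$. Define the increasing functions
\[
\psi_j(u):=u+\frac{\eps\,(u^2-L_j^2)}{2L_j},\qquad u\ge0 .
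\]
Given a positive probability vector $w$ and costs $c\in[0,\infty)^M$, let $u_j\ge0$
be the root of the quadratic equation
\begin{equation}\label{eq:update}
\psi_j(u_j)=\eps+\log\frac1{v_j},\qquad\text{where }
v_j:=\frac{w_je^{-c_j}}{\sum_kw_ke^{-c_k}} .
\end{equation}
The new weights are $\sU(w,c)_j:=e^{-u_j}/\sum_ke^{-u_k}$. The vector $v$ is the
ordinary exponential-weights update. Equation~\eqref{eq:update} then pulls small
weights back up, at a speed quadratic in their logarithm.

\begin{algorithm}[h]
\caption{Progressive Relabeling and Reweighting ($\Agg$)}\label{alg:main}
\begin{algorithmic}[1]
\Require Learners $A_1,\dots,A_M$, dataset $\cD$, test covariate $x$, kernel $\nu$,
prior $\pi$, parameters $\lambda,\eps,K$.
\State Draw $\tilde y\sim\nu(\cdot\mid x)$. Insert $(x,\tilde y)$ into $\cD$ at a
uniform position, giving $z=((x_i,y_i))_{i\in[n+1]}$.
\State Draw $Q$ uniformly from $\{0,\dots,K-1\}$.
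\For{$q=1,\dots,Q$}
\State Draw $i$ uniformly from $[n+1]$.
\State Refit and record $c^q_j=\lambda\,\ell\bigl(A_j(z_{-i})(x_i),y_i\bigr)$ for
every $j\in[M]$.
\State Replace $y_i$ in $z$ by a new draw from $\nu(\cdot\mid x_i)$.
\EndFor
\State Set $w\gets\pi$. For $q=Q,Q-1,\dots,1$, set $w\gets\sU(w,c^q)$.
\State Output $\sum_jw_j\,A_j(\cD)(x)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Practicality.}
The algorithm calls each learner at most $K$ times, with fresh internal
randomness at each call. Its output is a convex combination of the candidates
trained on the original, unaltered sample.

As written, the weights are recomputed for each test covariate. This can be
avoided if $K$ extra unlabeled covariates are available. Use one of them in place
of $x$ in line 1, and in line 6 replace the whole example by an unused covariate
with a response drawn from $\nu$. The weights are then computed once, and
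Theorem~\ref{thm:upper} holds unchanged.

\section{Bounding the Risk $R_P(\Agg)$}\label{sec:upper}
\paragraph{Roadmap.}
Subsection~\ref{sub:notation} describes the weights recursively, in a form that
also covers Section~\ref{sec:gauss}. Subsection~\ref{sub:oracle} states three
lemmas and the oracle inequality.

\subsection{Notational Preliminaries}\label{sub:notation}
The \emph{mix loss} of weights $w$ on costs $c$ is
$\mix(w,c):=-\log\sum_kw_ke^{-c_k}$.

A \emph{perturbation step} is a Markov kernel that takes a state $z$ to a pair
$(z',c)$, where $z'$ is a new state and $c\in[0,\infty)^M$. It defines random
weights by the recursion
\begin{equation}\label{eq:recursion}
W_0(z):=\pi,\qquad W_{q+1}(z):=\sU\bigl(W_q(z'),c\bigr).
\end{equation}
Here $(z',c)$ is drawn from the step at $z$. Given $z'$, the vector $W_q(z')$ is
generated independently of $(z,c)$.

Lines 4--6 of Algorithm~\ref{alg:main} form a perturbation step on
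$(\cX\times\cY)^{n+1}$. Lines 3--8 compute $W_Q$ at the state created in line 1.

\subsection{The Oracle Inequality}\label{sub:oracle}
The first lemma says that one artificial response is hard to detect.

\begin{lemma}\label{lem:hide}
Under Assumption~\ref{ass:noise}, let $z\sim\sP:=P^{n+1}$, and let $\sP'$ be the
law of the state $z'$ produced by lines 4--6. Then
$\chi^2(\sP'\|\sP)\le\kappa^2/(n+1)$.
\end{lemma}

The second lemma adds a quadratic term to the usual identity for exponential
weights.

\begin{lemma}\label{lem:update}
Fix $j$, and put $\Phi=\log(1/w_j)$ and $\Phi_+=\log(1/\sU(w,c)_j)$. Then
\[
\Phi_++\frac{\eps\,\Phi_+^2}{2L_j}+\mix(w,c)\le\Phi+c_j+\eps+\frac{\eps L_j}2 .
\]
\end{lemma}

The quadratic term pays for a change of measure. This gives our main tool.

\begin{lemma}\label{lem:conversion}
Consider any perturbation step. Let $z\sim\sP$, draw $(z',c)$ from the step at
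$z$, and suppose that the law $\sP'$ of $z'$ satisfies
$\chi^2(\sP'\|\sP)\le\beta^2$. Let $Q$ be independent and uniform on
$\{0,\dots,K-1\}$. Then, for every $j$,
\[
\EE\,\mix\bigl(W_Q(z'),c\bigr)\le\EE\,c_j+\frac{L_j}K+\eps
+\frac{L_j}2\Bigl(\eps+\frac{\beta^2}\eps\Bigr).
\]
If $\beta\le\eps$ and $K\ge1/\eps$, the right side is at most $\EE\,c_j+3\eps L_j$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $A_1,\dots,A_M$ be arbitrary learners. Under Assumptions~\ref{ass:loss}
and~\ref{ass:noise}, for all $\eps\in(0,1]$, $K\ge1$ and $j\in[M]$,
\[
R_P(\Agg)\le R_P(A_j)+\frac1\lambda\Bigl[\frac{L_j}K+\eps
+\frac{L_j}2\Bigl(\eps+\frac{\kappa^2}{\eps(n+1)}\Bigr)\Bigr].
\]
In particular, if $\eps=\kappa/\sqrt{n+1}\le1$ and $K=\lceil1/\eps\rceil$, then
\[
R_P(\Agg)\le\min_{j\in[M]}\Bigl\{R_P(A_j)
+\frac{3\kappa\,(1+\log(1/\pi_j))}{\lambda\sqrt{n+1}}\Bigr\}.
\]
\end{theorem}

\paragraph{Proof Sketch of Theorem~\ref{thm:upper}.}
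Imagine that the true test response is revealed after the prediction, and that
the weights are updated once more. The regret at the test point is controlled by
the resulting drop in $\Phi=\log(1/w_j)$. Before this update, the weights come
from $q$ rounds on a dataset with one artificial response. After it, they come
from $q+1$ rounds on a dataset of $n+1$ real examples. By Lemma~\ref{lem:hide},
the two datasets have nearly the same law, so the drops nearly telescope in $q$.
Each change of law costs at most $\kappa(\EE\Phi^2/(n+1))^{1/2}$, and
Lemma~\ref{lem:update} absorbs this cost.

\paragraph{Theorem~\ref{thm:upper} Explanation.}
After about $\sqrt n$ rounds, the relabeled data can change the risk of a
candidate by a constant. The proof never compares these risks. It changes measure
only in the potential $\Phi$, one response at a time, and the only risk that
appears is the risk on clean data.

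Knowledge of $\kappa$ is needed only for the best dependence on $\kappa$. The
choice $\eps=(n+1)^{-1/2}$ and $K=\lceil1/\eps\rceil$ gives the remainder
$(5+\kappa^2)L_j/(2\lambda\sqrt{n+1})$.

Without curvature, the remainder still vanishes. The next result covers the
zero-one loss, with $\cA$ the set of distributions on a finite label set.

\begin{corollary}\label{cor:bounded}
Let $\ell$ take values in $[0,1]$ and be convex in its first argument. Suppose
Assumption~\ref{ass:noise} holds with $\eps=\kappa/\sqrt{n+1}\le1$. Use the
uniform prior, $K=\lceil1/\eps\rceil$ and $\lambda=\sqrt{24\eps(1+\log M)}$. Then
\[
R_P(\Agg)\le\min_jR_P(A_j)+\sqrt{\tfrac32\kappa(1+\log M)}\;(n+1)^{-1/4}.
\]
\end{corollary}

\section{Lower Bounds on the Remainder and the Number of Refits}\label{sec:lower}
In this section $\cA=[0,1]$, $\cY\subseteq[0,1]$ and $\ell(a,y)=(a-y)^2$.

The hard instances for the remainder come from feature selection. Let $X$ be
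uniform on $\{-1,1\}^d$. For $t\in[d]$, start from the response $(1+X_t)/2$, and
define $P_t$ by one of two kinds of noise.
\begin{itemize}
\item \emph{Erasure noise.} With probability $\gamma\in(0,1/2]$, replace the
response by $1/2$. Put $v=\sqrt{n\gamma}$.
\item \emph{Flip noise.} With probability $\gamma\in[0,1/4]$, flip the response.
Put $v=\sqrt{n\gamma}\log(1/\gamma)$, with $v=0$ when $\gamma=0$.
\end{itemize}

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $M\ge2$. For either kind of noise there are a dimension $d$ and
learners $A_1,\dots,A_M$ such that every learner $B$ satisfies
\[
\max_{t\in[d]}\Bigl\{R_{P_t}(B)-\min_jR_{P_t}(A_j)\Bigr\}
\ge\frac1{33}\cdot\frac{\log M}{\log M+6+15v}.
\]
\end{theorem}

Each candidate searches its own block of features. The relevant feature stops
being identifiable as $\log d$ crosses a window of width $O(1+v)$. Not knowing the
block moves the problem by $\log M$ across this window. Flip noise with
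$\gamma=1/4$ shows that the rate $\log M/\sqrt n$ is already optimal for binary
responses. The case $\gamma=0$ shows that Assumption~\ref{ass:noise} cannot be
dropped.

To summarize, define
\[
\Price(n,M,\kappa):=\sup_{\cX,\,\nu,\,A_1,\dots,A_M}\ \inf_B\ \sup_P
\Bigl\{R_P(B)-\min_jR_P(A_j)\Bigr\},
\]
where $P$ ranges over the distributions that satisfy Assumption~\ref{ass:noise}.

\begin{corollary}\label{cor:price}
For all $n\ge1$, $M\ge2$ and $\kappa\ge1$,
\[
\Price(n,M,\kappa)\asymp\min\Bigl\{1,\frac{\kappa\log M}{\sqrt n}\Bigr\}.
\]
\end{corollary}

We turn to computation. A \emph{black-box procedure with $T$ full-size calls}
receives $\cD$ and the test covariate. It may run the candidates on adaptively
chosen datasets and inspect the returned predictors in full. At most $T$ of these
calls use datasets of size $n$. Calls at other sizes are not counted.

\begin{theorem}\label{thm:calls}
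Let $n,T\ge1$, $\cX=\mathbb N^2$ and $\cY=\{0,1\}$. For every black-box procedure
$B$ with $T$ full-size calls, there are two deterministic learners and a
distribution $P$ with $\eta(x)\in\{1/4,3/4\}$ such that
\[
R_P(B)-\min_jR_P(A_j)\ge\frac1{128\,T}.
\]
\end{theorem}

Cross-validation followed by retraining makes at most two full-size calls here,
so its worst-case remainder is constant. For $T\ge2$, Theorem~\ref{thm:upper} with
$K=\lfloor T/2\rfloor$ gives a matching upper bound. Together with
Theorem~\ref{thm:lower}, this shows that the optimal remainder for two learners
and $\eta\in[1/4,3/4]$ has order $1/T+1/\sqrt n$.

\section{Aggregating Black-Box Estimators under Fixed Design}\label{sec:gauss}
We now observe one vector $Y\sim\cN(\theta,\sigma^2I_n)$, with $\theta\in\RR^n$
unknown and $\sigma$ known. The candidates are arbitrary measurable maps
$f_j:\RR^n\to\RR^n$, and $R_\theta(f):=\EE\|f(Y)-\theta\|^2$. There is no test
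covariate and no bound on $\theta$.

Only the perturbation step changes. Rescale so that $\sigma=1$, and set
\[
s=\frac1{32n+1},\qquad\lambda=\frac1{128n},\qquad
\eps=\frac1{\sqrt{512n}},\qquad K=\lceil1/\eps\rceil .
\]
Let $a_j(y)$ be the projection of $f_j(y)$ onto the ball of radius $2\sqrt n$
centered at $y$. From a state $z\in\RR^n$, draw $\omega\sim\cN(0,I_n)$ and put
\begin{equation}\label{eq:gstep}
z'=z+\sqrt s\,\omega,\qquad z^\dagger=z-\frac{1-s}{\sqrt s}\,\omega,\qquad
c_j=\lambda\|z^\dagger-a_j(z')\|^2 .
\end{equation}
The aggregate is $\hat\theta:=\sum_jW_Q(Y)_j\,a_j(Y)$, where $W_Q$ is given by
\eqref{eq:recursion} and $Q$ is uniform on $\{0,\dots,K-1\}$. It evaluates each
candidate $O(\sqrt n)$ times.

\begin{theorem}\label{thm:gauss}
For all candidates and all $\theta\in\RR^n$,
\[
\EE\|\hat\theta-\theta\|^2\le\min_{j\in[M]}
\Bigl\{R_\theta(f_j)+\sigma^2\bigl(17\sqrt n\,L_j+36\bigr)\Bigr\}.
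\]
Conversely, there are universal constants $c_0>0$ and $n_0$ with the following
property. For all $n\ge n_0$ and $M\ge2$, there are candidates $f_1,\dots,f_M$ such
that every estimator $g$, randomized or not, satisfies
\[
\sup_\theta\Bigl\{R_\theta(g)-\min_jR_\theta(f_j)\Bigr\}
\ge c_0\,\sigma^2\min\{n,\sqrt n\log M\}.
\]
\end{theorem}

The estimator $Y$ has risk $n\sigma^2$, so the two bounds match for every $M\ge2$.
For $\log M\le\sqrt n$, arbitrary estimators thus cost a factor of order $\sqrt n$
more to aggregate than projections do.

\section{Discussion}
With noisy responses, arbitrary learners can be aggregated at the full sample
size. We have found the optimal remainder under the square loss, in both random
and fixed design.

Several questions remain. First, we do not know whether the rate $n^{-1/4}$ in
Corollary~\ref{cor:bounded} is optimal for the zero-one loss. Second, our lower
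bounds concern inequalities with leading constant one. A smaller remainder may be
possible if one competes with a multiple of the best excess risk. Third, all our
bounds are in expectation. We do not compete with the candidate that happens to
be best on the realized sample. Finally, Theorem~\ref{thm:calls} settles the
number of refits for two candidates, but its exact dependence on $M$ is open.

\appendix
\section{Mathematical Tools}\label{app:tools}
We use the following standard facts \citep{boucheron2013,cover2006}.
\begin{enumerate}
\item[(T1)] If $V\in[0,1]$, then
$\log\EE e^{-\lambda V}\le-\lambda\EE V+\lambda^2/8$. If $V$ is binomial with
parameters $n$ and $1/2$, then $\PP(V\le n/2-nb)\le e^{-2nb^2}$ for $b\ge0$.
\item[(T2)] The total variation distance is at most $\sqrt{\mathrm{KL}/2}$, where
$\mathrm{KL}$ is the Kullback--Leibler divergence.
\item[(T3)] If $\xi\sim\cN(0,I_n)$, then $\PP(\|\xi\|>2\sqrt n)\le e^{-n/2}$ and
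$\EE\|\xi\|^4\le3n^2$.
\item[(T4)] If $V\in\{-1,1\}$ and $\xi\sim\cN(0,1)$ are independent, the mutual
information of $V$ and $V+\xi$ is at most $\frac12\log2$.
\end{enumerate}

\section{Proofs in Section~\ref{sec:model}}
The following lemma justifies Example~\ref{ex:gauss}. It is used again in
Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:curv}
Let $V\sim\cN(\theta,\tau^2I)$ and $0<\lambda\le1/(4\tau^2)$. For vectors
$a_1,\dots,a_M$ and a probability vector $w$, put $\bar a=\sum_kw_ka_k$ and
\[
G:=\EE\sum_kw_k\exp\bigl(\lambda\|V-\bar a\|^2-\lambda\|V-a_k\|^2\bigr).
\]
Then $\log G\le2\lambda\|\theta-\bar a\|\max_k\|a_k-\bar a\|$. If moreover
$\lambda\max_k\|\theta-a_k\|^2\le1/8$, then $G\le1$.
\end{lemma}

\begin{proof}
Put $\Delta_k=a_k-\bar a$ and $b_k=2\lambda\langle\theta-\bar a,\Delta_k\rangle$.
The Gaussian moment generating function gives
\[
G=\sum_kw_k\,e^{b_k-\lambda(1-2\lambda\tau^2)\|\Delta_k\|^2}
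\le\sum_kw_k\,e^{b_k-\lambda\|\Delta_k\|^2/2}.
\]
This proves the first claim. For the second, let $r=\max_k\|\theta-a_k\|$. Then
$\|\theta-\bar a\|\le r$ and $\|\Delta_k\|\le2r$. Hence
$|b_k|\le4\lambda r^2\le1/2$ and
$b_k^2\le4\lambda^2r^2\|\Delta_k\|^2\le\lambda\|\Delta_k\|^2/2$. Since
$e^{b-b^2}\le1+b$ for $b\ge-1/2$, we get $G\le1+\sum_kw_kb_k=1$.
\end{proof}

\section{Proofs in Section~\ref{sec:upper}}
\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $r=d\tilde P/dP$. Given the chosen index $i$, the examples in $z'$ are
independent. The $i$-th has law $\tilde P$ and the others have law $P$. Therefore
\[
\frac{d\sP'}{d\sP}(z)=\frac1{n+1}\sum_{i=1}^{n+1}r(z_i).
\]
Under $\sP$, the summands are independent with mean one and variance at most
$\kappa^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
The function $\psi_k$ increases continuously from $\psi_k(0)<0$ to infinity, so
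\eqref{eq:update} has a unique nonnegative root. We first show that
$\sum_ke^{-u_k}\le1$. For all $u\ge0$,
\begin{equation}\label{eq:elem}
e^{-u}\,\frac{u^2-L_k^2}{2L_k}\le e^{-L_k}=\frac{\pi_k}e .
\end{equation}
This is clear for $u\le L_k$. For $u=L_k+b$ with $b>0$, the fraction equals
$b+b^2/(2L_k)$, which is at most $e^b$ because $L_k\ge1$. By \eqref{eq:update}, the
inequality $e^{-y}\ge1-y$, and \eqref{eq:elem},
\[
e^{-\eps}v_k=e^{-u_k}\exp\Bigl(-\frac{\eps(u_k^2-L_k^2)}{2L_k}\Bigr)
\ge e^{-u_k}-\frac{\eps\pi_k}e .
\]
Summing over $k$ gives $\sum_ke^{-u_k}\le e^{-\eps}+\eps/e\le1$, as $\eps\le1$.

It follows that $0\le\Phi_+\le u_j$. Since $\psi_j$ is increasing,
\[
\psi_j(\Phi_+)\le\eps+\log\frac1{v_j}=\eps+\Phi+c_j-\mix(w,c).
\]
This is the claimed inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conversion}]
Fix $j$. We may assume that $\EE c_j<\infty$. For a state $y$, define
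\[
\varphi_q(y):=\EE\log\frac1{W_q(y)_j},\qquad
m_q(y):=\EE\log^2\frac1{W_q(y)_j},\qquad
F_q:=\int\varphi_q\,d\sP'.
\]
Then $\varphi_q\ge0$, $\varphi_q^2\le m_q$ and $F_0=\log(1/\pi_j)\le L_j$.

Apply Lemma~\ref{lem:update} with $w=W_q(z')$. By \eqref{eq:recursion}, the updated
vector is $W_{q+1}(z)$. Taking expectations with $z\sim\sP$ gives
\begin{equation}\label{eq:one}
\int\Bigl(\varphi_{q+1}+\frac{\eps\,m_{q+1}}{2L_j}\Bigr)d\sP
+\EE\,\mix\bigl(W_q(z'),c\bigr)\le F_q+\EE c_j+\eps+\frac{\eps L_j}2 .
\end{equation}
All terms on the left are nonnegative, so they are finite if $F_q$ is finite. By
the Cauchy--Schwarz inequality and the inequality between arithmetic and
geometric means,
\begin{align}
F_{q+1}&=\int\varphi_{q+1}\,d\sP
+\int\varphi_{q+1}\Bigl(\frac{d\sP'}{d\sP}-1\Bigr)d\sP\notag\\
&\le\int\varphi_{q+1}\,d\sP+\beta\Bigl(\int m_{q+1}\,d\sP\Bigr)^{1/2}
\le\int\Bigl(\varphi_{q+1}+\frac{\eps\,m_{q+1}}{2L_j}\Bigr)d\sP
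+\frac{\beta^2L_j}{2\eps}.\label{eq:two}
\end{align}
By induction, every $F_q$ is finite. Combining \eqref{eq:one} and \eqref{eq:two},
\[
\EE\,\mix\bigl(W_q(z'),c\bigr)\le\EE c_j+F_q-F_{q+1}+\eps
+\frac{L_j}2\Bigl(\eps+\frac{\beta^2}\eps\Bigr).
\]
Average over $q=0,\dots,K-1$, and use $F_0\le L_j$ and $F_K\ge0$. The last
assertion of the lemma follows from $L_j\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $I$ be the position chosen in line 1, and let $z'$ be the state created
there. Let $z$ be $\cD$ with the true test example $(X,Y)$ inserted at position
$I$. Then $z\sim P^{n+1}$, independently of $I$, and $z_{-I}=\cD$. Put
\[
a_k=A_k(\cD)(X),\qquad c_k=\lambda\,\ell(a_k,Y).
\]
Given $z$, the pair $(z',c)$ has exactly the law of the step in lines 4--6. The
weights of the algorithm are $w=W_Q(z')$, generated from $z'$ with fresh
randomness. Hence Lemma~\ref{lem:conversion} applies, with
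$\beta^2=\kappa^2/(n+1)$ by Lemma~\ref{lem:hide}, and with
$\EE c_j=\lambda R_P(A_j)$.

Let $\bar a=\sum_kw_ka_k$ be the output. Given $X$, the response $Y$ is independent
of $(w,a_1,\dots,a_M)$. Assumption~\ref{ass:loss} therefore gives
\[
\EE\exp\bigl(\lambda\ell(\bar a,Y)-\mix(w,c)\bigr)\le1 .
\]
Since $y\le e^y-1$, we obtain $\lambda R_P(\Agg)\le\EE\,\mix(w,c)$. Together with
Lemma~\ref{lem:conversion}, this proves the theorem.

For the variant with unlabeled covariates, the step replaces the $i$-th example
by an independent draw from $\tilde P$. The law $\sP'$ is the same, and so is the
proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
Keep the notation of the preceding proof. By convexity and (T1),
$\lambda\ell(\bar a,Y)\le\sum_kw_kc_k\le\mix(w,c)+\lambda^2/8$.
Lemma~\ref{lem:conversion} bounds the remainder by
$3\eps(1+\log M)/\lambda+\lambda/8$. Substitute the stated $\lambda$.
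\end{proof}

\section{Proofs in Section~\ref{sec:lower}}
We first locate the window in which one hypothesis out of $d$ stops being
identifiable.

\begin{lemma}\label{lem:window}
Fix $\mu,v\ge0$ and put $h=15v+6$. For each $d\ge1$, let $\sP_1,\dots,\sP_d$ be
laws with densities $\Lambda_1,\dots,\Lambda_d$ with respect to a probability
measure $\sP_0$. Suppose that, under each $\sP_t$,
\begin{enumerate}
\item[(i)] $\log\Lambda_t$ has mean $\mu$ and variance at most $v^2$;
\item[(ii)] $\EE[\Lambda_{t'}\mid\Lambda_t]=1$ for every $t'\ne t$.
\end{enumerate}
Draw $t$ uniformly from $[d]$ and an observation from $\sP_t$. Let $p$ be the
posterior law of $t$, and put $S(d):=\EE\,p_t=\EE\sum_{t'}p_{t'}^2$. Then for every
integer $M\ge2$ there are integers $0\le i_0<i_1$ such that
\[
S(M^{i_0})\ge0.99,\qquad S(M^{i_1})\le0.01,\qquad
i_1-i_0\le2+\frac{2h}{\log M},\qquad i_1\le1+\frac{\mu+h}{\log M}.
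\]
\end{lemma}

\begin{proof}
By Chebyshev's inequality, $\sP_t(|\log\Lambda_t-\mu|>15v)\le1/225$.

Suppose that $\log d\le\mu-h$. Since $p_t=\Lambda_t/\sum_{t'}\Lambda_{t'}$,
condition (ii) and Jensen's inequality give
\[
S(d)\ge\EE\,\frac{\Lambda_t}{\Lambda_t+d-1}\ge\frac{1-1/225}{1+e^{-6}}\ge0.99 .
\]
Also $S(1)=1$.

Suppose that $\log d\ge\mu+h$. On the event $\Lambda_t\le e^{\mu+15v}$, change the
measure to $\sP_0$. This gives
\[
S(d)\le\frac1{225}+\frac{e^{\mu+15v}}d\int\sum_tp_t\,d\sP_0
\le\frac1{225}+e^{-6}\le0.01 .
\]
Take $i_0=\max\{0,\lfloor(\mu-h)/\log M\rfloor\}$ and
$i_1=\lceil(\mu+h)/\log M\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The marginal law of $Y$ under $P_t$ does not depend on $t$. Let $P_0$ be the
product of the marginals of $X$ and $Y$, and put $\sP_t=P_t^n$ for $0\le t\le d$.
Let $Z$ be the number of corrupted responses, which is binomial with parameters
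$n$ and $\gamma$. Under $\sP_t$,
\[
\Lambda_t=2^{n-Z}\quad\text{(erasure noise)},\qquad
\Lambda_t=2^n(1-\gamma)^{n-Z}\gamma^Z\quad\text{(flip noise)}.
\]
In both cases $\log\Lambda_t$ has variance at most $v^2$. Its mean is a
Kullback--Leibler divergence, hence nonnegative, and does not depend on $d$ or
$t$. For $t'\ne t$, feature $t'$ is independent of feature $t$ and of the
responses, and averaging $\Lambda_{t'}$ over it gives one. So
Lemma~\ref{lem:window} applies. Some $m=M^i$ therefore satisfies
\begin{equation}\label{eq:drop}
S(m)-S(Mm)\ge\frac{0.98}{2+2h/\log M}=\frac{0.49\log M}{\log M+h}.
\end{equation}

The regression function of $P_t$ is $(1+\rho x_t)/2$. Here $\rho=1-\gamma$ for
erasure noise and $\rho=1-2\gamma$ for flip noise, so $\rho\ge1/2$. Under the
uniform prior on $t\in[d]$, the Bayes learner predicts
$(1+\rho\sum_{t'}p_{t'}x_{t'})/2$. The coordinates of the test covariate are
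independent signs, so its average excess risk is
\[
\frac{\rho^2}4\,\EE\Bigl(X_t-\sum_{t'}p_{t'}X_{t'}\Bigr)^2
=\frac{\rho^2}4\bigl(1-S(d)\bigr).
\]

Take $d=Mm$, and split the features into $M$ blocks of size $m$. Let $A_j$ be the
Bayes learner for the uniform prior on block $j$. Let $j(t)$ be the block that
contains $t$. The average excess risk of $A_{j(t)}$ is $\rho^2(1-S(m))/4$, whereas
that of any learner $B$ is at least $\rho^2(1-S(Mm))/4$. Hence
\[
\frac1d\sum_{t=1}^d\bigl[R_{P_t}(B)-R_{P_t}(A_{j(t)})\bigr]
\ge\frac{S(m)-S(Mm)}{16}.
\]
The theorem follows from \eqref{eq:drop} and $0.49/16\ge1/33$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
The price is at most one, because the loss is. If $\kappa\le\sqrt{n+1}$,
Theorem~\ref{thm:upper} with $\lambda=1/2$ bounds it by
$6\kappa(1+\log M)/\sqrt{n+1}$. If $\kappa>\sqrt{n+1}$, the claimed rate is at
least $\log2$. This proves the upper bound.

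For the lower bound, use erasure noise with $\gamma=1/(1+\kappa^2)\le1/2$, and let
$\nu$ be the point mass at $1/2$. By Example~\ref{ex:atom}, every $P_t$ satisfies
Assumption~\ref{ass:noise}. Apply Theorem~\ref{thm:lower}, noting that
$v\le\sqrt n/\kappa$ and $6\le9\log M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:calls}]
Put $\delta=1/(8\sqrt T)$. We construct a random instance that depends on an
integer $H$. Terms $o(1)$ refer to $H\to\infty$ with $n$ and $T$ fixed.

\emph{Step 1: the instance.}
Draw the following variables independently: a uniform sign $J$; for each
$u\in[H]$, a uniform sign $b(u)$ and a uniform tag $g(u)\in[H]$; and for each
$n$-element set $E\subseteq[H]$ and each $u\in[H]$, a sign $e_E(u)$ with mean
$4\delta$. Under $P$, the covariate is $(u,g(u))$ with $u$ uniform on $[H]$, and
$\eta=1/2+b(u)/4$.

Call a dataset \emph{valid} if it has exactly $n$ examples, with covariates
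$(u,g(u))$ for $n$ distinct values of $u$. Let $E$ be the set of these values. On a
valid dataset, the learners $A_+$ and $A_-$ predict
\[
\tfrac12\pm\delta\,J\,b(u)\,e_E(u)
\]
at every point whose first coordinate $u$ lies in $[H]\setminus E$. In all other
cases they predict $1/2$.

Let $u_1,\dots,u_n$ be the first coordinates of the training covariates, and let
$u_{n+1}$ be that of the test covariate. They are distinct with probability
$1-o(1)$, and we condition on distinct values. The learner $A_J$ has average excess
risk
\begin{equation}\label{eq:good}
\EE\bigl(\delta e_E(u_{n+1})-\tfrac14\bigr)^2+o(1)=\tfrac1{16}-\delta^2+o(1).
\end{equation}

\emph{Step 2: tags cannot be guessed.}
Modify the experiment so that a call returns the constant $1/2$ whenever its
dataset has a first coordinate outside $E^*:=\{u_1,\dots,u_{n+1}\}$. In the
modified experiment, everything seen by $B$ is independent of the tags outside
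$E^*$. Each such call of size $n$ is thus valid with probability at most $1/H$. The
two experiments agree except with probability $T/H$. The loss is bounded, so we
may analyze the modified one.

\emph{Step 3: each call reveals one noisy bit.}
A nonconstant answer now requires $E=E_i:=E^*\setminus\{u_i\}$ for some $i$. It is
determined by
\[
\zeta_i:=J\,b(u_i)\,e_{E_i}(u_i)
\]
and by the values $Jb(u)e_{E_i}(u)$ for $u\notin E^*$. The signs $Jb(u)$ with
$u\notin E^*$ are uniform and independent of $J$. These outside values are
therefore jointly independent of $J$, the data, the $\zeta_i$ and $b(u_{n+1})$, and
we treat them as internal randomness of $B$.

For $i\le n$, put $r_i=\zeta_i(2Y_i-1)$. The sign $b(u_i)(2Y_i-1)$ has mean $1/2$
and is independent of $Y_i$. Hence, given $J$, the $r_i$ are independent signs with
mean $2\delta J$, independent of the responses and of
$(\zeta_{n+1},b(u_{n+1}))$. The responses and $\zeta_{n+1}$ are jointly independent
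of $J$, and $\EE[b(u_{n+1})\mid J,\zeta_{n+1}]=4\delta J\zeta_{n+1}$.

Give $B$ the value $\zeta_{n+1}$ for free. Its calls then reveal at most $T$ of the
$r_i$. Given $J$, each newly revealed one is a fresh sign with mean $2\delta J$,
whichever index is chosen. So $B$ can be simulated from $T$ such signs. Let
$\bar J$ be the posterior mean of $J$ given these signs. The best prediction of
$b(u_{n+1})/4$ is $\delta\bar J\zeta_{n+1}$, so the average excess risk of $B$ is at
least
\begin{equation}\label{eq:bad}
\tfrac1{16}-\delta^2\,\EE\bar J^2-o(1).
\end{equation}

\emph{Step 4: conclusion.}
The quantity $\EE|\bar J|$ is the total variation distance between the laws of the
$T$ signs under $J=1$ and $J=-1$. The divergence per sign is
$2\delta\log\frac{1+2\delta}{1-2\delta}\le16\delta^2$. By (T2),
$\EE\bar J^2\le\EE|\bar J|\le\sqrt{8T}\,\delta<0.36$. By \eqref{eq:good} and
\eqref{eq:bad}, the average of $R_P(B)-R_P(A_J)$ is at least $0.64\,\delta^2-o(1)$.
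For large $H$, some realization of the instance has a gap of at least
$\delta^2/2=1/(128T)$.
\end{proof}

\section{Proofs in Section~\ref{sec:gauss}}\label{app:gauss}
\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By scaling, take $\sigma=1$.

\emph{Upper bound.}
Let $z\sim\sP:=\cN(\theta,(1-s)I_n)$ and apply the step \eqref{eq:gstep}. The
vectors $z'$ and $z^\dagger$ are jointly Gaussian and uncorrelated, hence
independent. Their laws are
\[
z'\sim\sP'=\cN(\theta,I_n),\qquad z^\dagger\sim\cN(\theta,\tau^2I_n),\qquad
\tau^2=\frac{1-s}s=32n .
\]
We identify $z'$ with the observation $Y$. The vectors $z$ and $z^\dagger$ of this
step occur only in the analysis. A Gaussian integral gives
\[
1+\chi^2(\sP'\|\sP)=\Bigl(\frac{1-s}{\sqrt{1-2s}}\Bigr)^n
=(1-\tau^{-4})^{-n/2}\le e^{1/(1024n)}\le1+\eps^2 .
\]
With $w=W_Q(Y)$, Lemma~\ref{lem:conversion} yields
\begin{equation}\label{eq:g1}
\EE\,\mix(w,c)\le\lambda\,\EE\|z^\dagger-a_j(Y)\|^2+3\eps L_j .
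\end{equation}

Put $\xi=Y-\theta$, and let $\mathcal B$ be the event $\|\xi\|>2\sqrt n$. Condition
on $(Y,w)$ and apply Lemma~\ref{lem:curv} with $V=z^\dagger$, noting that
$\lambda\tau^2=1/4$. Outside $\mathcal B$, we have $\|\theta-a_k(Y)\|\le4\sqrt n$ for
all $k$, so $G\le1$. On $\mathcal B$, both $\|\theta-\hat\theta\|$ and
$\|a_k(Y)-\hat\theta\|$ are at most $2\|\xi\|$, so $\log G\le8\lambda\|\xi\|^2$.
Jensen's inequality now gives
\begin{equation}\label{eq:g2}
\lambda\,\EE\|z^\dagger-\hat\theta\|^2\le\EE\,\mix(w,c)
+8\lambda\,\EE\bigl[\|\xi\|^2\mathbf 1_{\mathcal B}\bigr].
\end{equation}

Outside $\mathcal B$, the ball used to define $a_j(Y)$ contains $\theta$, so the
projection does not increase the distance to $\theta$. On $\mathcal B$, we have
$\|a_j(Y)-\theta\|\le2\|\xi\|$. Thus
\begin{equation}\label{eq:g3}
\EE\|a_j(Y)-\theta\|^2\le R_\theta(f_j)
+4\,\EE\bigl[\|\xi\|^2\mathbf 1_{\mathcal B}\bigr].
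\end{equation}
By (T3) and the Cauchy--Schwarz inequality,
$\EE[\|\xi\|^2\mathbf 1_{\mathcal B}]\le\sqrt3\,ne^{-n/4}\le3$. For any random
vector $a$ independent of $z^\dagger$, we have
$\EE\|z^\dagger-a\|^2=n\tau^2+\EE\|\theta-a\|^2$. Combining
\eqref{eq:g1}--\eqref{eq:g3},
\[
\EE\|\hat\theta-\theta\|^2\le R_\theta(f_j)+\frac{3\eps L_j}\lambda+36
\le R_\theta(f_j)+17\sqrt n\,L_j+36 .
\]

\emph{Lower bound.}
Candidates may be repeated, so it suffices to treat $M\le\lceil e^{\sqrt n}\rceil$.
Draw $\theta_1,\dots,\theta_d$ independently and uniformly from $\{-1,1\}^n$. Let
$\sP_t$ be the joint law of this codebook and of $Y\sim\cN(\theta_t,I_n)$. Let
$\sP_0$ be the product of the two marginals. The density is
\[
\Lambda_t=\prod_{i=1}^n\frac{e^{\theta_{t,i}Y_i}}{\cosh Y_i}.
\]
Under $\sP_t$, $\log\Lambda_t$ is a sum of $n$ independent copies of one
square-integrable variable. Its variance is $O(n)$, and by (T4) its mean satisfies
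$0\le\mu\le\frac n2\log2<0.35n$. For $t'\ne t$, averaging $\Lambda_{t'}$ over
$\theta_{t'}$ gives one. So Lemma~\ref{lem:window} applies with $h=O(\sqrt n)$.

Let $r(d)$ be the Bayes risk for estimating $\theta_t$ when $t$ is uniform and the
codebook is known, averaged over the codebook. If $t'$ is a conditionally
independent draw from the posterior, then
\[
r(d)=\tfrac12\,\EE\|\theta_t-\theta_{t'}\|^2,\qquad\PP(t'=t)=S(d).
\]
Hence $r(M^{i_0})\le2n(1-S(M^{i_0}))\le0.02n$.

For $d=M^{i_1}$, we have $\log d\le0.35n+O(\sqrt n)$. By (T1), the probability that
another codeword differs from $\theta_t$ in fewer than $n/20$ coordinates is at
most $d\,e^{-0.405n}=o(1)$. Outside this event, $t'\ne t$ implies
$\|\theta_t-\theta_{t'}\|^2\ge n/5$. So for large $n$,
\[
r(M^{i_1})\ge\frac n{10}\bigl(0.99-o(1)\bigr)\ge0.09n .
\]
It follows that some $m=M^i$ satisfies
\[
r(Mm)-r(m)\ge\frac{0.07n}{2+2h/\log M}\ge c_0\sqrt n\log M .
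\]

Split a codebook of size $Mm$ into $M$ blocks of size $m$. Let $f_j$ be the
posterior mean for the uniform prior on block $j$. Consider the Bayes risk of the
whole codebook minus the average Bayes risk of its blocks. This difference has
expectation $r(Mm)-r(m)$, so we can fix a codebook for which it is at least that
large. Writing $j(t)$ for the block that contains $t$, every estimator $g$ then
satisfies
\[
\frac1{Mm}\sum_t\bigl[R_{\theta_t}(g)-R_{\theta_t}(f_{j(t)})\bigr]
\ge c_0\sqrt n\log M .\qedhere
\]
\end{proof}

\end{document}
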